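\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}
\usepackage{enumitem}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\sgn}{sgn}
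\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Centered $L_1$ norms of i.i.d.\ sums:\\
a dimension-free invariance principle\\
under one-point Lindeberg conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S=N^{-1/2}(\xi_1+\dots+\xi_N)$, where the $\xi_i$ are i.i.d.\ centered elements of $L_1(\mu)$ with
$\E\|\xi\|^2<\infty$ and finite variance at almost every point. For an arbitrary deterministic shift $b$ we compare the
law of $\|S+b\|-\E\|S+b\|$ with that of its Gaussian counterpart, using test functions with bounded second and third
derivatives. The bound has an absolute constant and involves only the laws of the pairs $(\xi(x),\|\xi\|)$. It tends to
zero when $\|\xi\|^2$ is uniformly integrable and a weighted integral of the Lindeberg fractions of the scalar sums
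$S(x)$ tends to zero. It is linear in that integral, which is optimal when shifts are allowed. Nothing is assumed about
the dimension or the covariance, and the Gaussian process need not belong to $L_1$. Under the same conditions, the
unshifted norm is asymptotically normal if and only if an explicit spectral parameter tends to zero. When
$\E\|\xi\|^3<\infty$ we also prove a Wasserstein bound for normal approximation that needs no pointwise Lindeberg
condition. For the discrete total variation of a histogram with $n$ bins, the folded-normal approximation has smooth-function
error $O(\sqrt{n/N})$, uniformly in the sampling and reference laws. For kernel density estimators, the
Gin\'e--Mason--Zaitsev central limit theorem extends to every kernel in $L_1\cap L_2(\R^d)$ and all bandwidths with
$h\to0$ and $Nh^d\to\infty$.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{distribution} of the $L_1$ norm of a sum of i.i.d.\ random functions, centered at its own
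mean. The starting point is the work of Bani\'c and Elezovi\'c~\cite{p4} on the statistic
\begin{equation}\label{eq:dtv}
 d_{\mathbf r}=\sum_{j=1}^{n-1}\bigl|X_{j+1}-X_j-N(r_{j+1}-r_j)\bigr|,\qquad X\sim\Mult(N;\mathbf p).
\end{equation}
For fixed $n$ and $\mathbf p$ they obtain its variance by passing to a Gaussian vector and summing folded-normal
covariances. They leave open a version for growing $n$, and the question of when the Gamma law that they use for
calibration has the right shape. In high dimension the passage to a Gaussian vector looks doubtful. Every coordinate of
a sum can be nearly normal while its expected norm differs from the Gaussian one by arbitrarily many standard deviations
(Remark~\ref{rem:centering}). We show that for the $L_1$ norm the mean is the only thing that goes wrong.

\medskip\noindent\textbf{Main result.} Let $\xi_1,\dots,\xi_N$ be i.i.d.\ centered elements of $L_1(\mu)$ with
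$\sigma^2(x)=\E\xi(x)^2<\infty$, and suppose for this summary that $\|\xi\|\le L$. Put $S=N^{-1/2}\sum_i\xi_i$, let $G$ be
the centered Gaussian process with the same covariance, and for any function $b$ let
\[
 T=\int\bigl(|S+b|-\E|S+b|\bigr)\,d\mu,\qquad T_G=\int\bigl(|G+b|-\E|G+b|\bigr)\,d\mu ,
\]
the second integral being a mean-square limit. Then, with an absolute constant $C$,
\begin{equation}\label{eq:intro}
 |\E\psi(T)-\E\psi(T_G)|\le C\|\psi''\|_\infty\,L\int\eps(x)\E|\xi(x)|\,d\mu(x)
 +C\|\psi'''\|_\infty\frac{L^3}{\sqrt N}
\end{equation}
for $\psi\in C^3(\R)$, where $\eps(x)\in[0,1]$ is the Lindeberg fraction of the \emph{scalar} sum $S(x)$
(Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}). The weight $\E|\xi(x)|$ has total mass at most $L$. So the
one-dimensional central limit theorem at a typical point is enough, whatever the dependence between different points and
whether or not $T_G$ is close to normal. The order of the first term is optimal (Proposition~\ref{prop:sharp}), and the
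conclusion fails for a norm that is within a factor $2$ of the $\ell_1$ norm (Remark~\ref{rem:centering}).

Two further theorems say when the law is normal. If $b=0$, $L$ is fixed and the integral in~\eqref{eq:intro} tends to
zero, then $T$ is asymptotically normal if and only if a spectral parameter $\lambda$ tends to zero
(Corollary~\ref{cor:iff}). In $\ell_1^n$ this is the largest eigenvalue of the matrix
$(\Sigma_{jk}/\sqrt{\sigma_j\sigma_k})$, where $\Sigma$ is the covariance. Theorem~\ref{thm:stein} bounds the Wasserstein
distance to the normal law without any pointwise Lindeberg condition. It is effective when each summand is concentrated
on a small part of the space.

\paragraph{Earlier work} The central limit theorem in $L_1$ requires a fixed law with $\int\sigma\,d\mu<\infty$
\cite[Ch.~10]{lt}. Beyond that setting, centered $L_1$ norms have been studied model by model, by strong approximation or
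by Poissonization combined with finite-range dependence. See \cite{bgl,bdg} for histograms, \cite{ch,bm} for kernel
estimators, and~\cite{dgm} for the Wasserstein distance on the line. The closest result is that of Gin\'e, Mason and
Zaitsev~\cite{gmz}, with rates in~\cite{zaitsev}. It gives asymptotic normality of $\|f_N-\E f_N\|$ for a kernel
estimator $f_N$ of an arbitrary density on the line, if the kernel is bounded with compact support, $h\to0$ and
$Nh^2\to\infty$. Theorem~\ref{thm:kde} needs only a kernel in $L_1\cap L_2(\R^d)$, $h\to0$ and $Nh^d\to\infty$.

Gaussian approximations with a general covariance are known for maxima~\cite{cck,cckk} and for $\ell_p$
norms~\cite{gf}. They compare uncentered statistics, and such a comparison is false in the situation of
Remark~\ref{rem:centering}. For the squared Euclidean norm~\cite{xzw} the two means agree automatically. Cumulants and
tails of the fixed-$n$ limit of~\eqref{eq:dtv} are studied in~\cite{props}.

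\paragraph{Method} The proof combines Lindeberg's replacement scheme with the martingale decomposition of a norm due to
Yurinskii~\cite{yurinskii}. We reveal the summands one at a time and keep the \emph{exact} conditional mean of the norm.
Only the remaining fluctuation is replaced by a Gaussian one. The term that would accumulate into the difference of the
means then becomes a covariance, and regression on a single Gaussian coordinate shows that it is small.

\S\ref{sec:basics} fixes notation. \S\ref{sec:main} proves the main theorem through the one-step estimate of
Proposition~\ref{prop:step}. \S\ref{sec:normal} treats normal approximation, and \S\ref{sec:appl} contains the
applications.

\section{$L_1$ statistics: basics}\label{sec:basics}

Throughout, $C$ denotes absolute constants, $Z$ is a standard normal variable with density $\phi$, and $d_W$ is the
$1$-Wasserstein distance between laws on $\R$.

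\subsection{Definition and basic properties}

Let $(\X,\mu)$ be a $\sigma$-finite measure space, and write $\|s\|=\int|s|\,d\mu$ and $\langle u,s\rangle=\int us\,d\mu$.
Let $\xi=\{\xi(x)\}_{x\in\X}$ be a jointly measurable real process with $\E\xi(x)=0$ for almost every $x$ and
\[
 v:=\E\|\xi\|^2<\infty .
\]
Except in Theorem~\ref{thm:stein} and its applications, we assume that $\sigma^2(x):=\E\xi(x)^2<\infty$ almost everywhere.
Points with $\sigma(x)=0$ contribute nothing and are discarded. Put
$\Sigma(x,x')=\E\xi(x)\xi(x')=\sigma(x)\sigma(x')\rho(x,x')$.

\begin{definition}[The statistic]\label{def:T}
Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, and $S=N^{-1/2}\sum_i\xi_i$. For measurable $b:\X\to\R$ and
$w:\X\to[-1,1]$,
\[
 T:=\int w\,\bigl(|S+b|-\E|S+b|\bigr)\,d\mu .
\]
\end{definition}

The integrand is bounded by $|S|+\E|S|$, so $T$ is square integrable. The main case is $w=1$. Signed weights cover linear
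combinations of several norms, and hence their joint laws.

\begin{definition}[One-point quantities]\label{def:Delta}
Put $Q:=\|\xi\|+\E\|\xi\|$ and
\[
 \theta(x):=\min\Bigl(1,\frac{|\xi(x)|}{\sigma(x)\sqrt N}\Bigr),\qquad
 \eps(x):=\frac{\E[\xi(x)^2\theta(x)]}{\sigma^2(x)},\qquad \nu(x):=\E\bigl[Q\,|\xi(x)|\bigr],
\]
\[
 \Delta:=\int\E\bigl[Q\,|\xi(x)|\,\bigl(\theta(x)+\eps(x)\bigr)\bigr]\,d\mu(x).
\]
\end{definition}

\begin{lemma}[Elementary bounds]\label{lem:basic}
We have $v\le\int\nu\,d\mu\le2v$ and $\eps(x)\ge3/(8\sqrt N)$, so that $v/\sqrt N\le3\Delta$. If $\|\xi\|\le L$, then
$\Delta\le4L\int\eps(x)\E|\xi(x)|\,d\mu(x)$.
\end{lemma}

\begin{proof}
First, $\int\nu\,d\mu=v+(\E\|\xi\|)^2$. Next, the event $|\xi(x)|\ge\sigma(x)/2$ carries at least three quarters of
$\E\xi(x)^2$, and $\theta(x)\ge1/(2\sqrt N)$ on it. Finally, $\theta(x)$ is a nondecreasing function of $|\xi(x)|$.
Chebyshev's association inequality, under the law weighted by $|\xi(x)|$, gives
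$\E[|\xi(x)|\theta(x)]\le\eps(x)\E|\xi(x)|$. Now use $Q\le2L$.
\end{proof}

\subsection{The Gaussian counterpart}

By joint measurability the variables $\xi(x)$ span a separable subspace of $L_2$. Let $(\eta_l)$ be an orthonormal basis
of it, padded with zeros if it is finite, and let $(Z_l)$ be independent standard normal variables. Then
$G(x):=\sum_lZ_l\E[\xi(x)\eta_l]$ defines a measurable Gaussian process with covariance $\Sigma$. If
$\int_A\sigma\,d\mu<\infty$, then $G\in L_1(A)$ almost surely, and we put
$T_G(A):=\int_Aw\,(|G+b|-\E|G+b|)\,d\mu$.

\begin{lemma}[Existence of $T_G$]\label{lem:TG}
If $A_k\uparrow\X$ and $\int_{A_k}\sigma\,d\mu<\infty$, then $T_G(A_k)$ converges in $L_2$ to a limit $T_G$ that does not
depend on $(A_k)$. Moreover $\Pr(|T_G|>t)\le2e^{-t^2/(2v)}$ for $t>0$.
\end{lemma}

\begin{proof}
By Price's formula, the covariance of two $1$-Lipschitz functions of jointly normal variables is at most the covariance of
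those variables in absolute value. Hence
$\Var T_G(A)\le\int_A\int_A|\Sigma|\le\E(\int_A|\xi|\,d\mu)^2$. Applied to differences of sets, this gives the first
assertion by dominated convergence. A shift of $(Z_l)$ by a unit vector adds to $G$ a function $\E[\xi(\cdot)\eta]$ with
$\E\eta^2\le1$, whose norm is at most $\sqrt v$. Gaussian concentration gives the tail bound for $T_G(A_k)$, and it passes
to the limit.
\end{proof}

For $b=0$ and $w=1$, Nabeya's identity~\cite{nabeya} gives, in the notation of~\cite{p4},
\begin{equation}\label{eq:nabeya}
 \Var T_G=\frac2\pi\iint\sigma(x)\sigma(x')\,\Phi(\rho(x,x'))\,d\mu\,d\mu,\qquad
 \Phi(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1 .
\end{equation}
Since $\Phi'(\rho)=\arcsin\rho$, we have $0\le\Phi(\rho)\le\rho^2$.

\subsection{Imported estimates}

\begin{lemma}[One-dimensional estimates]\label{lem:imported}
Let $U,U',U_1,\dots,U_k$ be i.i.d.\ real random variables.
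\begin{enumerate}
\item \emph{Berry--Esseen bound of Osipov and Feller} \cite[Ch.~V]{petrov}: if $\E U=0$ and $\E U^2=1$, the Kolmogorov
distance between $k^{-1/2}\sum_iU_i$ and $Z$ is at most $C\E[U^2\min(1,|U|/\sqrt k)]$.
\item \emph{Esseen's concentration inequality} \cite[Ch.~III]{petrov}: for $r>0$ and $a\in\R$,
\[
 \Pr\Bigl(\Bigl|\sum_iU_i-a\Bigr|\le2r\Bigr)\le\frac{Cr}{\sqrt{k\,\E\min((U-U')^2,r^2)}} .
\]
\item \emph{Stein's equation} \cite[Lemma~2.4]{cgs}: if $\psi$ is $1$-Lipschitz and $\tau>0$, the equation
$\tau^2g'(y)-yg(y)=\psi(y)-\E\psi(\tau Z)$ has a solution with $g,g'$ bounded and $\|g''\|_\infty\le2/\tau^2$.
\end{enumerate}
\end{lemma}

\section{The invariance principle}\label{sec:main}

\subsection{Main theorem}

For $\psi\in C^3(\R)$ write $M_2=\|\psi''\|_\infty$ and $M_3=\|\psi'''\|_\infty$. Both are assumed finite.

\begin{theorem}[Invariance principle]\label{thm:main}
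Assume $\E\|\xi\|^2<\infty$ and $\sigma<\infty$ almost everywhere. For all $N$, $b$ and $w$,
\begin{equation}\label{eq:main}
 |\E\psi(T)-\E\psi(T_G)|\le C\,(M_2\Delta+\beta),\qquad
 \beta:=\E\Bigl[Q^2\min\Bigl(M_2,\frac{M_3Q}{\sqrt N}\Bigr)\Bigr].
\end{equation}
In particular, $|\Var T-\Var T_G|\le C\Delta$.
\end{theorem}

\begin{corollary}[Limit laws]\label{cor:limit}
\leavevmode
\begin{enumerate}
\item Let $\X$, $\mu$, $\xi$, $b$ and $w$ depend on $N$. If the variables $\|\xi\|^2$ are uniformly integrable and
$\Delta\to0$, then along any subsequence $T$ converges in law if and only if $T_G$ does, and the limits agree.
\item If $\xi$ is fixed, with $\E\|\xi\|^2<\infty$ and $\sigma<\infty$ almost everywhere, then $\|S\|-\E\|S\|$ converges in
law to $T_G$ (with $b=0$, $w=1$), even if $\int\sigma\,d\mu=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $\beta\to0$, and we apply \eqref{eq:main} to sines and cosines. In (ii), $\theta$ and $\eps$ are bounded by $1$
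and tend to zero pointwise, so $\Delta\to0$ by dominated convergence.
\end{proof}

The theorem is proved after the following one-step estimate.

\subsection{The one-step estimate}

Assume for now that
\begin{equation}\label{eq:finite}
 \int(\sigma+|b|)\,d\mu<\infty ,
\end{equation}
so that $b\in L_1$ and $\E\|G\|^2<\infty$. For $s\in L_1$, $t\ge0$, $y\in\R$ and $0\le k\le N$ define
\begin{gather*}
 F(s):=\int w|s|\,d\mu,\qquad f_k(s):=\E F\Bigl(s+N^{-1/2}\sum_{i\le k}\xi_i\Bigr),\qquad
 g_t(s):=\E F(s+\sqrt t\,G),\\
 V(t,s,y):=\E\psi\bigl(y+F(s+\sqrt t\,G)-g_t(s)\bigr).
\end{gather*}
The functions $F$, $f_k$ and $g_t$ are $1$-Lipschitz on $L_1$. The function $V$ is continuous in $t$, with
$V(0,s,y)=\psi(y)$ and $V(1,b,0)=\E\psi(T_G)$.

\begin{proposition}[Revealing one summand]\label{prop:step}
Assume \eqref{eq:finite} and put $\zeta=\xi/\sqrt N$. For $t>0$, $s\in L_1$ and $y\in\R$ we have
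$|\partial_tV(t,s,y)|\le CM_2v$, and for $0\le k<N$,
\begin{multline}\label{eq:step}
 \Bigl|\E V\bigl(t,\,s+\zeta,\,y+f_k(s+\zeta)-f_{k+1}(s)\bigr)-V(t,s,y)-\frac1N\partial_tV(t,s,y)\Bigr|\\
 \le\frac CN\Bigl[\beta+M_2\Delta\Bigl(\frac1{\sqrt t}+\sqrt{\frac N{k+1}}\Bigr)+M_2v\,\frac{|Nt-k|}{k+1}\Bigr].
\end{multline}
\end{proposition}

\noindent\emph{Proof of Proposition~\ref{prop:step}.}\enspace
The argument is divided into five claims. Take $G$ independent of $\xi$, and put
\[
 W:=s+\sqrt t\,G,\qquad Y:=y+F(W)-g_t(s),\qquad u:=w\sgn W .
\]
Since $\sigma>0$, almost surely $W\ne0$ almost everywhere. Then the derivative of $F$ at $W$ in any direction $a\in L_1$
equals $\langle u,a\rangle$.

\begin{claim}[Regression on one coordinate]\label{cl:q}
For almost every $x$ there is a function $q_x$ on $\R$ such that
$\Cov(\psi'(Y),\ell(W(x)))=\int\ell(r)q_x(r)\,dr$ for all bounded measurable $\ell$, and
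\[
 |q_x(r)|\le\frac{CM_2\nu(x)}{\sigma^2(x)},\qquad
 |q_x(r)-q_x(0)|\le\frac{CM_2\nu(x)}{\sigma^2(x)}\min\Bigl(1,\frac{|r|}{\sigma(x)\sqrt t}\Bigr).
\]
\end{claim}

\begin{proof}
Fix $x$ with $\nu(x)<\infty$, and write $\sigma=\sigma(x)$, $Z=G(x)/\sigma$ and $a=\Sigma(x,\cdot)/\sigma$. Then
$\|a\|\le\E[|\xi(x)|\,\|\xi\|]/\sigma\le\nu(x)/\sigma$, and $G^\perp=G-Za$ is independent of $Z$. The function
\[
 \chi(z):=\E\psi'\bigl(y+F(s+\sqrt t\,G^\perp+\sqrt t\,za)-g_t(s)\bigr)-\E\psi'(Y)
\]
is Lipschitz with constant $c=M_2\sqrt t\,\nu(x)/\sigma$. Since $\E\chi(Z)=0$, also $|\chi(z)|\le c\,(1+|z|)$. So
$\chi\phi$ is bounded by $Cc$ and has Lipschitz constant at most $Cc$. The claim holds with
\[
 q_x(r):=\frac1{\sigma\sqrt t}\,(\chi\phi)\Bigl(\frac{r-s(x)}{\sigma\sqrt t}\Bigr).\qedhere
\]
\end{proof}

\begin{claim}[Time derivative]\label{cl:time}
\begin{equation}\label{eq:time}
 \partial_tV(t,s,y)=\int w(x)\sigma^2(x)q_x(0)\,d\mu(x)+\frac12\E\bigl[\psi''(Y)\langle u,\xi\rangle^2\bigr],
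\end{equation}
and consequently $|\partial_tV|\le CM_2v$.
\end{claim}

\begin{proof}
Near a fixed $t>0$ the difference quotients of $Y$ in $t$ are bounded by a constant times $\|G\|+\E\|G\|$, and $\psi'$
grows at most linearly. We may therefore differentiate under the expectation:
\[
 \partial_tV=\frac1{2\sqrt t}\int w(x)\Cov\bigl(\psi'(Y),\,G(x)\sgn W(x)\bigr)\,d\mu(x).
\]
In the notation of the previous proof, with $z_0=-s(x)/(\sigma\sqrt t)$, integration by parts shows that the covariance is
\[
 \sigma\E\bigl[Z\chi(Z)\sgn(Z-z_0)\bigr]=2\sigma(\chi\phi)(z_0)+\sigma\E\bigl[\chi'(Z)\sgn(Z-z_0)\bigr].
\]
Here $(\chi\phi)(z_0)=\sigma\sqrt t\,q_x(0)$ and
$\sigma\chi'(Z)=\sqrt t\,\E[\psi''(Y)\langle u,\Sigma(x,\cdot)\rangle\mid Z]$. Integration over $x$ gives \eqref{eq:time},
because $\iint u(x)u(x')\Sigma(x,x')\,d\mu\,d\mu=\E[\langle u,\xi\rangle^2\mid G]$. The bound follows from
Claim~\ref{cl:q}, $\int\nu\,d\mu\le2v$ and $|\langle u,\xi\rangle|\le\|\xi\|$.
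\end{proof}

\begin{claim}[The increment]\label{cl:incr}
The first term in \eqref{eq:step} equals $\E\psi(Y+J)$, where
\begin{gather*}
 J=\langle u,\zeta\rangle+(R_1-\E R_1)+(R_2-\E R_2),\\
 R_1=2\int w\,(|\zeta|-|W|)_+\one\{\zeta W<0\}\,d\mu,\qquad R_2=(f_k-g_t)(s+\zeta)-(f_k-g_t)(s).
\end{gather*}
Moreover $|J|\le5Q/\sqrt N$, and
\begin{equation}\label{eq:R2}
 |R_2|\le C\int|\zeta(x)|\Bigl(\eps(x)\sqrt{\frac N{k+1}}+\frac{|Nt-k|}{k+1}\Bigr)d\mu(x).
\end{equation}
\end{claim}

\begin{proof}
By the definition of $V$, the first term is $\E\psi(Y+J)$ with
\[
 J=F(W+\zeta)-F(W)+R_2+f_k(s)-f_{k+1}(s).
\]
Since $\E f_k(s+\zeta)=f_{k+1}(s)$, we have $\E J=0$. Also $F(W+\zeta)-F(W)=\langle u,\zeta\rangle+R_1$ and
$\E\langle u,\zeta\rangle=0$. This gives the formula for $J$. The bound on $J$ follows from $|R_1|,|R_2|\le2\|\zeta\|$.

Let $\kappa(x)$ be the Kolmogorov distance between $S_k(x):=N^{-1/2}\sum_{i\le k}\xi_i(x)$ and $\sqrt t\,G(x)$. The
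derivative of $r\mapsto\E|r+S_k(x)|-\E|r+\sqrt t\,G(x)|$ is twice a difference of their distribution functions. Hence
$|R_2|\le2\int|\zeta|\kappa\,d\mu$. For $k\ge1$, Lemma~\ref{lem:imported}(i) puts $S_k(x)$ within $C\eps(x)\sqrt{N/k}$ of
$\sqrt{k/N}\,G(x)$ in Kolmogorov distance, and the latter is within $C|Nt-k|/k$ of $\sqrt t\,G(x)$. For $k=0$ we use
$\kappa\le1\le3\eps\sqrt N$. This proves \eqref{eq:R2}.
\end{proof}

\begin{claim}[Linear term]\label{cl:lin}
\[
 \Bigl|\E[\psi'(Y)J]-\frac1N\int w\sigma^2q_x(0)\,d\mu\Bigr|\le\frac CN\,M_2\Delta\,(1+t^{-1/2}).
\]
\end{claim}

\begin{proof}
The variable $\zeta$ is centered and independent of $G$, and $R_2$ depends only on $\zeta$. Therefore
$\E[\psi'(Y)J]=\Cov(\psi'(Y),R_1)$. By Claim~\ref{cl:q}, applied conditionally on $\zeta$, this equals
\[
 2\int w(x)\,\E\int_0^{|\zeta(x)|}\bigl(|\zeta(x)|-r\bigr)\,q_x\bigl(-r\sgn\zeta(x)\bigr)\,dr\,d\mu(x).
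\]
Replacing $q_x(\cdot)$ by $q_x(0)$ gives $N^{-1}\int w\sigma^2q_x(0)\,d\mu$. For $|r|\le|\zeta(x)|$, Claim~\ref{cl:q}
gives $|q_x(r)-q_x(0)|\le CM_2\nu\sigma^{-2}(1+t^{-1/2})\theta$. The error of the replacement is thus at most
$CN^{-1}M_2(1+t^{-1/2})\int\nu\eps\,d\mu$, and $\int\nu\eps\,d\mu\le\Delta$.
\end{proof}

\begin{claim}[Quadratic term]\label{cl:quad}
\[
 \E\bigl|J^2-\langle u,\zeta\rangle^2\bigr|
 \le\frac CN\Bigl[\Delta\Bigl(\frac1{\sqrt t}+\sqrt{\frac N{k+1}}\Bigr)+v\,\frac{|Nt-k|}{k+1}\Bigr].
\]
\end{claim}

\begin{proof}
We have $|J+\langle u,\zeta\rangle|\le6Q/\sqrt N$, and $\E Q\le2Q$ pointwise. So the left side is at most
$18N^{-1/2}\E[Q(|R_1|+|R_2|)]$. Since $W(x)$ is normal with variance $t\sigma^2(x)$,
\[
 \Pr\bigl(|W(x)|\le|\zeta(x)|\bigm|\xi\bigr)\le(1+t^{-1/2})\,\theta(x).
\]
Hence $\E[Q|R_1|]\le2N^{-1/2}(1+t^{-1/2})\Delta$. For $\E[Q|R_2|]$ use \eqref{eq:R2} together with
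$\int\nu\eps\,d\mu\le\Delta$ and $\int\nu\,d\mu\le2v$. Finally, $1\le N/(k+1)$.
\end{proof}

By Taylor's formula and the bound on $J$,
\[
 \Bigl|\E\psi(Y+J)-\E\psi(Y)-\E[\psi'(Y)J]-\tfrac12\E[\psi''(Y)J^2]\Bigr|\le\E\min(M_2J^2,M_3|J|^3)\le\frac{C\beta}N .
\]
By Claims~\ref{cl:lin} and~\ref{cl:quad}, the linear and quadratic terms equal $N^{-1}$ times the two terms of
\eqref{eq:time}, up to the errors allowed in \eqref{eq:step}. This proves Proposition~\ref{prop:step}.\hfill$\square$

\medskip

To sum the steps we evaluate $V$ at Gamma-distributed times, which avoids the need for a second time derivative.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reduction.} Choose $A_k\uparrow\X$ with $\int_{A_k}(\sigma+|b|)\,d\mu<\infty$. Restriction to $A_k$ does not
increase $\Delta$ or $\beta$. The restricted statistics converge in $L_2$ to $T$ and $T_G$, and $\psi$ grows at most
quadratically. So we may assume \eqref{eq:finite}.

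\emph{Random times.} Let $\gamma_k$ be a Gamma variable with shape $k+1$ and scale $1$, and put
$V_k(s,y):=\E V(\gamma_k/N,s,y)$. If $\mathcal E$ is standard exponential and $\ell$ is Lipschitz, then
$\E\ell(a+\mathcal E)-\ell(a)=\E\ell'(a+\mathcal E)$. The density of $\gamma_{k+1}$ at $r$ is $r/(k+1)$ times that of
$\gamma_k$. Suppressing $(s,y)$, we obtain
\[
 V_{k+1}-V_k=\frac1N\E\,\partial_tV\Bigl(\frac{\gamma_{k+1}}N\Bigr)
 =\frac1N\E\Bigl[\frac{\gamma_k}{k+1}\,\partial_tV\Bigl(\frac{\gamma_k}N\Bigr)\Bigr].
\]
Since $\gamma_k$ has mean and variance $k+1$, and $|\partial_tV|\le CM_2v$,
\begin{equation}\label{eq:gamma}
 \Bigl|V_{k+1}-V_k-\frac1N\E\,\partial_tV\Bigl(\frac{\gamma_k}N\Bigr)\Bigr|\le\frac{CM_2v}{N\sqrt{k+1}} .
\end{equation}

\emph{Summation.} Put $s_k:=b+N^{-1/2}\sum_{i>k}\xi_i$ and $y_k:=f_k(s_k)-f_N(b)$. Then $(s_N,y_N)=(b,0)$ and $y_0=T$, and
the passage from $(s_{k+1},y_{k+1})$ to $(s_k,y_k)$ is the step in \eqref{eq:step}. Average \eqref{eq:step} over
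$t=\gamma_k/N$, using $\E\gamma_k^{-1/2}\le C(k+1)^{-1/2}$ and $\E|\gamma_k-k|\le2\sqrt{k+1}$. With \eqref{eq:gamma} and
$v\le3\Delta\sqrt N$ this gives
\[
 \bigl|\E V_k(s_k,y_k)-\E V_{k+1}(s_{k+1},y_{k+1})\bigr|\le\frac CN\Bigl[\beta+M_2\Delta\sqrt{\frac N{k+1}}\Bigr].
\]
The sum over $0\le k<N$ is at most $C(\beta+M_2\Delta)$. At the two ends, the bound on $\partial_tV$ gives
\[
 |\E V_0(s_0,y_0)-\E\psi(T)|\le\frac{CM_2v}N,\qquad |V_N(b,0)-\E\psi(T_G)|\le\frac{CM_2v}{\sqrt N}.
\]
Both are at most $CM_2\Delta$, which proves \eqref{eq:main}. For $\psi(y)=y^2$ we have $\beta=0$, which gives the variance
bound.
\end{proof}

\subsection{Sharpness}

\begin{proposition}[The order $\Delta$ is attained]\label{prop:sharp}
There are absolute constants $c,C>0$ such that, whenever $N\ge Cn$, there exist $\xi$ and $b$ in $\ell_1^{2n}$ with
$\|\xi\|\le4$, $\Delta\le C\sqrt{n/N}$ and, for $w=1$,
\[
 |\Var T-\Var T_G|\ge c\sqrt{n/N}.
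\]
\end{proposition}

\begin{proof}
Let $I$ be uniform on $\{1,\dots,n\}$, and let $\eta$ be independent of $I$ and equal to $2$ or $-1$ with probabilities
$\frac13$ and $\frac23$. Put $\xi(j,l)=\eta\one\{I=j\}$ for $l\in\{0,1\}$. Then $\sigma^2=2/n$ and $\eps\le\sqrt{2n/N}$, so
Lemma~\ref{lem:basic} bounds $\Delta$.

Take the two shifts $b^\pm(j,0)=0$, $b^\pm(j,1)=\pm2\sqrt N$. By the symmetry $G\mapsto-G$ they give the same $\Var T_G$.
Write $S_j=S(j,0)$. Since $|S_j|\le2\sqrt N$, the statistics $T^\pm$ equal $\sum_j|S_j|\pm\sum_jS_j$ up to constants. Given
the bins $I_1,\dots,I_N$, the $S_j$ are independent and centered. Hence
\[
 \Var T^+-\Var T^-=4n\E\bigl[S_1|S_1|\bigr]=\frac{4n}N\E\,m(X_1),\qquad X_1\sim\Bin(N,1/n),
\]
where $m(k)=\E[R_k|R_k|]$ and $R_k$ is a sum of $k$ independent copies of $\eta$. Let $\varphi$ be the characteristic
function of $\eta$. The identity $r|r|=\frac4\pi\int_0^\infty(tr-\sin tr)t^{-3}\,dt$ gives
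$m(k)=-\frac4\pi\int_0^\infty\operatorname{Im}(\varphi(t)^k)\,t^{-3}\,dt$. Near zero,
$\log\varphi(t)=-t^2-it^3/3+O(t^4)$, and the range outside a small fixed neighborhood of zero contributes $O(1)$. Rescaling
$t$ by $\sqrt k$ and using dominated convergence gives $m(k)\sim\frac23\sqrt{k/\pi}$. So $\E m(X_1)\ge c\sqrt{N/n}$ when
$N/n$ is large, and one of the two shifts has the stated property.
\end{proof}

\begin{remark}[The centering and the norm both matter]\label{rem:centering}
In $\ell_1^n$ let $\xi(j)=Z\one\{I=j\}$, with $I$ uniform and independent of $Z$, and let $N^{2/3}\ll n\ll N$. Then
$\Delta\le C\sqrt{n/N}$ and $G$ has independent coordinates. So $\|S\|-\E\|S\|$ and $\|G\|-\E\|G\|$ both tend to
$\mathcal N(0,1-2/\pi)$. However,
\[
 \E\|G\|-\E\|S\|=\sqrt{\frac2\pi}\,\frac n{\sqrt N}\Bigl(\sqrt{N/n}-\E\sqrt{X_1}\Bigr)
 \sim\sqrt{\frac2\pi}\,\frac{n^{3/2}}{8N}\longrightarrow\infty .
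\]
Now add one coordinate, on which $\xi$ vanishes and the shift equals $\E\|S\|$, and use the norm $\max(\|s\|,|s_{n+1}|)$.
This norm is within a factor $2$ of the $\ell_1^{n+1}$ norm. After centering, the norm of the shifted sum has a limit law
with an atom of mass $\frac12$, whereas its Gaussian counterpart has a nondegenerate normal limit.
\end{remark}

\begin{remark}[Other metrics, and the unshifted case]\label{rem:scope}
Smoothing a Lipschitz function at scale $\delta$ in \eqref{eq:main} and optimizing over $\delta$ gives
$d_W(T,T_G)\le C\Delta^{1/2}+C(\E\|\xi\|^3/\sqrt N)^{1/3}$. We do not claim that these exponents are optimal.
Proposition~\ref{prop:sharp} uses a nonzero shift. For $b=0$ the error can be smaller by parity, and
Theorem~\ref{thm:main} does not recover the $O(1)$ remainder for $\Var d_{\mathbf p}$ at fixed $n$ proved in~\cite{p4}.
\end{remark}

\section{Normal approximation}\label{sec:normal}

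\subsection{A spectral criterion}

Define
\[
 \lambda:=\sup\Bigl\{\int\frac{(\E[\xi(x)\eta])^2}{\sigma(x)}\,d\mu(x)\ :\ \E\eta^2\le1\Bigr\}.
\]
Since $|\E[\xi(x)\eta]|\le\sigma(x)$, we have $\lambda\le\sqrt v$. For counting measure on a finite set, $\lambda$ is the
largest eigenvalue of $(\Sigma_{jk}/\sqrt{\sigma_j\sigma_k})$.

\begin{theorem}[Normality of the Gaussian counterpart]\label{thm:gauss}
Let $\tau_G^2=\Var T_G$.
\begin{enumerate}
\item For all $b$ and $w$, $|\E\psi(T_G)-\E\psi(\tau_GZ)|\le2M_2\lambda\sqrt v$.
\item For $b=0$ and $w=1$, $\E T_G^3\ge\lambda^3/8$.
\end{enumerate}
\end{theorem}

Call a tight sequence \emph{asymptotically normal} if all its subsequential limits in law are centered normal, possibly
degenerate.

\begin{corollary}[Necessary and sufficient condition]\label{cor:iff}
In the setting of Corollary~\ref{cor:limit}\textup{(i)}, suppose that $\|\xi\|^2$ is uniformly integrable and
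$\Delta\to0$. If $\lambda\to0$, then $T$ is asymptotically normal. For $b=0$ and $w=1$ the converse also holds.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:limit} we may replace $T$ by $T_G$. Sufficiency is part (i) of the theorem. If $T_G$ is
asymptotically normal, the tail bound of Lemma~\ref{lem:TG} gives $\E T_G^3\to0$, and part (ii) applies.
\end{proof}

Part (i) is a second-order Poincar\'e inequality in the sense of Chatterjee~\cite{chatterjee09}. That a convex Lipschitz
function of a Gaussian vector has a nonnegative third cumulant follows from Chen's convexity theorem~\cite{chen}. Part (ii)
is a quantitative form of this fact.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Smooth approximation.} We may assume $\int\sigma\,d\mu<\infty$. Indeed, along $A_k\uparrow\X$ the parameter $\lambda$
increases to its value on $\X$, and all moments converge by Lemma~\ref{lem:TG}. For $m\ge2$ put
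\[
 a(x):=\sqrt{1-1/m}\,\bigl(\E[\xi(x)\eta_l]\bigr)_{l\le m}\in\R^m,\qquad r^2:=\sigma^2-|a|^2\ge\sigma^2/m,
\]
\[
 \Psi(z):=\int w\,\E\bigl[\,|a\cdot z+rZ+b|-|\sigma Z+b|\,\bigr]\,d\mu,\qquad z\in\R^m .
\]
The function $\Psi$ is smooth with bounded derivatives of all positive orders, and $|\nabla\Psi|\le\sqrt v$. The variable
$\Psi(Z_1,\dots,Z_m)$ is centered. It tends to $T_G$ in $L_2$ as $m\to\infty$ by dominated convergence, and hence with all
moments by Gaussian concentration.

Let $B$ be Brownian motion in $\R^m$ with filtration $(\mathcal F_t)$, and put
\[
 P_t=\E[\Psi(B_1)\mid\mathcal F_t],\qquad D_t=\E[\nabla\Psi(B_1)\mid\mathcal F_t],\qquad
 H_t=\E[\nabla^2\Psi(B_1)\mid\mathcal F_t].
\]
Then $dP_t=D_t\cdot dB_t$, and $D_t$ is a smooth function of $B_t$ with Jacobian $H_t$. By the Clark--Ocone formula,
\begin{equation}\label{eq:CO}
 |D_t|^2=\E|D_t|^2+2\int_0^t\E[H_tD_t\mid\mathcal F_s]\cdot dB_s .
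\end{equation}

\emph{Proof of \textup{(i)}.} We have $H_t=2\int w\,aa^\top p_t\,d\mu$, where $p_t(x)$ is a value of a normal density with
variance $r^2+(1-t)|a|^2\ge(1-t)\sigma^2$. Therefore $\|H_t\|_{\rm op}\le\lambda/\sqrt{1-t}$. Let
$\Theta=\int_0^1|D_t|^2dt$. By \eqref{eq:CO}, $\Theta-\E\Theta$ is a stochastic integral whose integrand is bounded by
$4\lambda\sqrt v$, so $\E|\Theta-\E\Theta|\le4\lambda\sqrt v$. By the Dambis--Dubins--Schwarz theorem,
$P_1=\tilde B_\Theta$ for a scalar Brownian motion $\tilde B$, with respect to whose filtration $\Theta$ is a bounded
stopping time. It\^o's formula gives
\[
 |\E\psi(\tilde B_\Theta)-\E\psi(\tilde B_{\E\Theta})|\le\tfrac12M_2\E|\Theta-\E\Theta|\le2M_2\lambda\sqrt v .
\]
Since $\E\Theta=\Var P_1$, letting $m\to\infty$ proves (i).

\emph{Proof of \textup{(ii)}.} Now $\Psi$ is convex, so $H_1$ is positive semidefinite. Put $A=\int_0^1D_t\,dt$. By It\^o's
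formula, \eqref{eq:CO} and the martingale property of $H$,
\[
 \E P_1^3=3\int_0^1\E\bigl[P_t|D_t|^2\bigr]dt=6\iint_{s<t}\E\bigl[D_s^\top H_1D_t\bigr]\,ds\,dt=3\E\bigl[A^\top H_1A\bigr].
\]
Let $\ell$ be the largest eigenvalue of $H_0=\sqrt{2/\pi}\int aa^\top\sigma^{-1}d\mu$, with unit eigenvector $e$. The
variable $U=\sqrt3\int_0^1(1-2t)\,e\cdot dB_t$ is standard normal, and $\E[UB_t]=c(t)e$ with $c(t)=\sqrt3\,t(1-t)$. In
particular $U$ is independent of $B_1$, and so of $H_1$. Gaussian integration by parts and Jensen's inequality give
\[
 \E\bigl[Ue^\top H_1A\bigr]=\int_0^1c(t)\E\bigl[e^\top H_1H_te\bigr]dt=\int_0^1c(t)\E|H_te|^2dt\ge\frac{\ell^2}{\sqrt{12}} .
\]
By the Cauchy--Schwarz inequality for the form $H_1$, the square of the left side is at most
$\E[U^2e^\top H_1e]\,\E[A^\top H_1A]=\ell\,\E P_1^3/3$. Hence $\E P_1^3\ge\ell^3/4$. As $m\to\infty$ we have
$\ell\to\sqrt{2/\pi}\,\lambda$, and $(2/\pi)^{3/2}>\frac12$.
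\end{proof}

\subsection{A Wasserstein bound for localized summands}

Here $\sigma(x)$ may be infinite. Let $\tilde\xi$ and $\tilde\xi'$ be independent copies of $\xi_1-\xi_2$. With the
convention $0/0=0$, put
\[
 \varsigma_x(r)^2:=\E\min\bigl(\tilde\xi(x)^2,r^2\bigr),\qquad
 \Omega:=\E\Bigl[\|\tilde\xi\|\,\|\tilde\xi'\|\int
 \frac{|\tilde\xi(x)\tilde\xi'(x)|}{\varsigma_x\bigl(|\tilde\xi(x)|\vee|\tilde\xi'(x)|\bigr)}\,d\mu(x)\Bigr].
\]
The quantity $\Omega$ measures the overlap of two independent summands and does not involve $N$.

\begin{theorem}[Normal approximation from small overlap]\label{thm:stein}
Assume $\E\|\xi\|^3<\infty$. Put $\tau^2=\Var T$ and $\Omega_N=\Omega+N^{-1/2}\E\|\xi\|^3$. For all $N$, $b$ and $w$,
\[
 d_W(T,\tau Z)\le C\min\bigl(\tau^{-2}\Omega_N,\ \Omega_N^{1/3}\bigr).
\]
\end{theorem}

\begin{proof}
Since $d_W(T,\tau Z)\le2\tau$, it suffices to prove the first bound for $\tau>0$. We use Chatterjee's resampling form of
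Stein's method~\cite{chatterjee08}, applying its covariance identity twice. Let $\Xi=(\xi_1,\dots,\xi_N)$ and let $\Xi'$ be
an independent copy. Write $\Xi^i$ for $\Xi$ with entry $i$ taken from $\Xi'$, and $\Xi^{[i]}$ for $\Xi$ with the first $i$
entries taken from $\Xi'$. Telescoping, and then exchanging $\xi_i$ and $\xi_i'$, gives
\begin{equation}\label{eq:cov}
 \Cov\bigl(U_1(\Xi),U_2(\Xi)\bigr)=\frac12\sum_i\E\bigl[\bigl(U_1(\Xi)-U_1(\Xi^i)\bigr)
 \bigl(U_2(\Xi^{[i-1]})-U_2(\Xi^{[i]})\bigr)\bigr].
\end{equation}
Put $A_i=T(\Xi)-T(\Xi^i)$ and $B_i=T(\Xi^{[i-1]})-T(\Xi^{[i]})$. Both are bounded by $\|\xi_i-\xi_i'\|/\sqrt N$, and
$\tau^2=\frac12\sum_i\E A_iB_i$. Let $g$ be as in Lemma~\ref{lem:imported}(iii). By \eqref{eq:cov} with $U_1=g(T)$ and
$U_2=T$, and Taylor's formula,
\begin{equation}\label{eq:stein}
 \bigl|\E[Tg(T)-\tau^2g'(T)]\bigr|\le\frac12\sum_i\bigl|\Cov(g'(T),A_iB_i)\bigr|
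 +C\|g''\|_\infty\frac{\E\|\xi\|^3}{\sqrt N}.
\end{equation}
Conditionally on $\Xi'$, apply \eqref{eq:cov} to $U_1=A_iB_i$ and $U_2=g'(T)$, with a further independent copy $\Xi''$. If
$\delta_l$ denotes the change caused by replacing $\xi_l$ with $\xi_l''$, this gives
\[
 \bigl|\Cov(g'(T),A_iB_i)\bigr|\le\frac{\|g''\|_\infty}{2\sqrt N}\sum_l\E\bigl[\|\xi_l-\xi_l''\|\,|\delta_l(A_iB_i)|\bigr].
\]
The term $l=i$ of the sum is at most $C\E\|\xi\|^3/N$. For $l\ne i$ write $\tilde\xi=\xi_i-\xi_i'$ and
$\tilde\xi'=\xi_l-\xi_l''$. Then $|\delta_l(A_iB_i)|\le N^{-1/2}\|\tilde\xi\|(|\delta_lA_i|+|\delta_lB_i|)$. Each of
$\delta_lA_i$ and $\delta_lB_i$ is either zero or of the form
\[
 \pm N^{-1/2}\int w\,\bigl(|R+\tilde\xi+\tilde\xi'|-|R+\tilde\xi|-|R+\tilde\xi'|+|R|\bigr)\,d\mu .
\]
Here $R$ is $\sqrt N\,b+\xi_i'+\xi_l''$ plus a sum of $N-2$ i.i.d.\ copies of $\xi$ that are independent of
$(\xi_i,\xi_i',\xi_l,\xi_l'')$. With $r=|\tilde\xi(x)|\vee|\tilde\xi'(x)|$, the integrand at $x$ is at most
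$2(|\tilde\xi(x)|\wedge|\tilde\xi'(x)|)\one\{|R(x)|\le2r\}$ in absolute value. By Lemma~\ref{lem:imported}(ii), given those
four variables, the indicator has mean at most $Cr/(\sqrt N\varsigma_x(r))$. For $N=2$ this bound is trivial, since
$\varsigma_x(r)\le r$. Each term $l\ne i$ is therefore at most $C\Omega N^{-3/2}$. Summing over $l$ and $i$ bounds the right
side of \eqref{eq:stein} by $C\|g''\|_\infty\Omega_N$, and Lemma~\ref{lem:imported}(iii) completes the proof.
\end{proof}

\section{Histograms, density estimators, and Wasserstein distances}\label{sec:appl}

In this section $w=1$.

\subsection{Discrete total variation and its calibration}

Let $I$ have law $\mathbf p$, and for $1\le j<n$ put
\begin{gather*}
 \xi(j)=\one\{I=j+1\}-\one\{I=j\}-(p_{j+1}-p_j),\\
 b(j)=\sqrt N\,\bigl[(p_{j+1}-p_j)-(r_{j+1}-r_j)\bigr].
\end{gather*}
Then $T=(d_{\mathbf r}-\E d_{\mathbf r})/\sqrt N$, and $N\Var T_G$ is the folded-normal variance functional of
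\cite[Proposition~5.7]{p4}. The remainder proved there is $o(N)$, for fixed $n$ and fixed positive $\mathbf p$.

\begin{corollary}[Uniform approximation of $d_{\mathbf r}$]\label{cor:dtv}
\leavevmode
\begin{enumerate}
\item For all $n\ge2$, $N$, $\mathbf p$ and $\mathbf r$,
\[
 |\E\psi(T)-\E\psi(T_G)|\le C\,\frac{M_2\sqrt n+M_3}{\sqrt N},\qquad |\Var d_{\mathbf r}-N\Var T_G|\le C\sqrt{nN}.
\]
\item If $\tau^2=\Var T>0$, then $d_W(T,\tau Z)\le C\tau^{-2}\bigl(N^{-1/2}+\sum_ip_i^{3/2}\bigr)$.
\item Let $\mathbf r=\mathbf p$ depend on $N$, with $n/N\to0$ and $\max_ip_i\le1-c$ for a fixed $c>0$. The following are
equivalent: \textup{(a)} $\max_ip_i\to0$; \textup{(b)} the standardized $d_{\mathbf p}$ converges in law to $Z$;
\textup{(c)} the Kolmogorov distance between $d_{\mathbf p}$ and the Gamma law with the same mean and variance tends to
zero.
\end{enumerate}
\end{corollary}

\begin{proof}
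(i) Here $\|\xi\|\le4$, $|\xi(j)|\le2$ and $\sigma_j^2=p_j+p_{j+1}-(p_{j+1}-p_j)^2$, so $\sum_j\sigma_j^2\le2$. Since
$\tilde\xi(j)$ is an integer, $\E|\xi(j)|\le\E|\tilde\xi(j)|\le2\sigma_j^2$. Also $\eps(j)\le2/(\sigma_j\sqrt N)$.
Lemma~\ref{lem:basic} gives $\Delta\le C\sum_j\sigma_j/\sqrt N\le C\sqrt{n/N}$.

(ii) Let $\pi_j=\Pr(\tilde\xi(j)\ne0)\le2(p_j+p_{j+1})$. Then $\varsigma_j(r)^2\ge\pi_j$ for $r\ge1$, so
$\Omega\le C\sum_j\pi_j^{3/2}\le C\sum_ip_i^{3/2}$. Apply Theorem~\ref{thm:stein}.

(iii) We have $\sigma_j^2\ge c\,(p_j+p_{j+1})$. The diagonal terms of \eqref{eq:nabeya} give $\Var T_G\ge(1-2/\pi)c$, so by
(i), $\tau$ is bounded away from zero for large $N$. Thus (a) implies (b) by (ii). The choice $\eta=\xi(j)/\sigma_j$ shows
that $\lambda\ge\sigma_j$, so (b) implies (a) by Corollary~\ref{cor:iff}.

Let $\alpha=(\E d_{\mathbf p})^2/\Var d_{\mathbf p}$ be the shape of the Gamma law. The standardized statistic is at least
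$-\sqrt\alpha$. By (i) and Lemma~\ref{lem:TG}, its subsequential limits have mean $0$, variance $1$ and sub-Gaussian tails.
Under (b) we must have $\alpha\to\infty$. The same holds under (c): along a subsequence with $\alpha\to0$ the limit would be
nonnegative, and along one with a finite positive limit of $\alpha$ it would have a Gamma tail. Once $\alpha\to\infty$, the
standardized Gamma law tends to the normal law, so (b) and (c) are equivalent.
\end{proof}

The conflict between Gaussian and Gamma tails used in the last step was noted in~\cite{props} for the uniform null at
fixed $n$.

\subsection{Kernel density estimators}

Let $X,X_1,\dots,X_N$ be i.i.d.\ with an arbitrary density $f$ on $\R^d$, and let $K\in L_1(\R^d)$ be nonzero. For any
integrable $k$ write $k_h(x)=h^{-d}k(x/h)$. The kernel estimator is $f_N(x)=N^{-1}\sum_iK_h(x-X_i)$.

\begin{theorem}[The $L_1$ error of a kernel estimator]\label{thm:kde}
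Fix $f$ and $K$, and let $h=h_N\to0$.
\begin{enumerate}
\item Put $\tau_{N,g}^2=N\Var\|f_N-g\|$. Then
\[
 \sup_{g\in L_1}d_W\Bigl(\sqrt N\bigl(\|f_N-g\|-\E\|f_N-g\|\bigr),\ \tau_{N,g}Z\Bigr)\longrightarrow0 .
\]
\item If moreover $K\in L_2(\R^d)$ and $Nh^d\to\infty$, then $N\Var\|f_N-\E f_N\|\to\tau_K^2$ and
\[
 \sqrt N\bigl(\|f_N-\E f_N\|-\E\|f_N-\E f_N\|\bigr)\overset{d}{\longrightarrow}\mathcal N(0,\tau_K^2),
\]
where
\[
 \tau_K^2=\frac2\pi\|K\|_2^2\int\Phi(\rho_K(u))\,du\in(0,\infty),\qquad
 \rho_K(u)=\|K\|_2^{-2}\int K(t)K(t+u)\,dt .
\]
\end{enumerate}
\end{theorem}

Part (i) includes the full error $\|f_N-f\|$, with no smoothness of $f$. It does not assert that $\tau_{N,f}$ stays away
from zero, so the approximating normal law may degenerate.

\begin{proof}
Take $\xi(x)=K_h(x-X)-K_h*f(x)$ and $b=\sqrt N(K_h*f-g)$. Both $\|\xi\|$ and $\|\tilde\xi\|$ are at most $L=2\|K\|$. Both
$\E|\xi(x)|$ and $\E|\tilde\xi(x)|$ are at most $2|K|_h*f(x)$. For every integrable $k$ we have $k_h*f\to(\int k)f$ in
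$L_1$. In particular,
\begin{equation}\label{eq:meas}
 \int c_N\,(|K|_h*f)\,dx\to0\quad\text{if }0\le c_N\le1\text{ and }c_N\to0\text{ in the measure }f\,dx .
\end{equation}

(i) By Theorem~\ref{thm:stein} it suffices to show that $\Omega\to0$. Restricting by symmetry to
$|\tilde\xi'(x)|\le|\tilde\xi(x)|$ gives
\[
 \Omega\le2L^2\int\E\bigl[|\tilde\xi(x)|\,\omega_x(|\tilde\xi(x)|)\bigr]dx,\qquad
 \omega_x(r):=\frac{\E\min(|\tilde\xi(x)|,r)}{\varsigma_x(r)}\le1 .
\]
Fix $\delta>0$ so small that $\{|K|\ge2\delta\}$ has positive measure, and put $r_0=\delta h^{-d}$. The event
$|\tilde\xi(x)|<r_0$ contributes at most $2\int\min(|K|,\delta)$ to the integral. For $r\ge r_0$ we have
$\omega_x(r)\le\min(1,2|K|_h*f(x)/\varsigma_x(r_0))$, and
\[
 \varsigma_x(r_0)^2\ge r_0^2\Pr(|\tilde\xi(x)|\ge r_0)
 \ge\delta^2h^{-d}\,\bigl[(\one_{|K|\ge2\delta})_h*f(x)\bigr]\bigl[1-h^d(\one_{|K|>\delta})_h*f(x)\bigr].
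\]
The right side tends to infinity in the measure $f\,dx$. By \eqref{eq:meas},
$\limsup\Omega\le4L^2\int\min(|K|,\delta)$, and this tends to zero with $\delta$.

(ii) By (i) it remains to find the limit of the variance for $b=0$. Put $k=K_h*f$. Then
$h^d\sigma^2=(K^2)_h*f-h^dk^2$ is finite almost everywhere and tends to $\|K\|_2^2f$ in measure.

\emph{The Lindeberg fraction.} Let $K^R=K\one_{|K|>R}$, and let $\xi^R$ be the summand built from $K^R$. Since
$|\xi-\xi^R|\le2Rh^{-d}$, we have $|\xi|\le2|\xi^R|$ whenever $|\xi|>4Rh^{-d}$. Hence
\[
 \eps\le\frac{4R}{\sqrt{Nh^d}\sqrt{h^d\sigma^2}}+\frac{4\,((K^R)^2)_h*f}{h^d\sigma^2}.
\]
In the measure $f\,dx$ the right side tends to $4\|K^R\|_2^2/\|K\|_2^2$, which is arbitrarily small for large $R$. So
$\eps\to0$ in that measure. By \eqref{eq:meas} and Lemma~\ref{lem:basic}, $\Delta\to0$, and Theorem~\ref{thm:main} gives
$\Var T-\Var T_G\to0$.

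\emph{The Gaussian variance.} Write $\Sigma(x,x')=\Sigma_1(x,x')-k(x)k(x')$. By continuity of translations in $L_1$,
\begin{equation}\label{eq:S1}
 h^d\Sigma_1(x,x+hu)=\int K(t)K(t+u)f(x-ht)\,dt\longrightarrow\|K\|_2^2f(x)\rho_K(u)\quad\text{in }L_1(dx\,du).
\end{equation}
Substitute $x'=x+hu$ in \eqref{eq:nabeya}. The integrand is a continuous homogeneous function of the $2\times2$ covariance
matrix. So, with the Jacobian $h^d$, it converges locally in measure to $\|K\|_2^2f(x)\Phi(\rho_K(u))$. Since
$\Phi(\rho)\le\rho^2\le|\rho|$, and since $|\Sigma|\le2|\Sigma_1|$ or $|\Sigma|\le2|k(x)k(x')|$,
\[
 \sigma(x)\sigma(x')\Phi(\rho)\le2|\Sigma_1(x,x')|+4|k(x)k(x')|\min\Bigl(1,\frac{|k(x)k(x')|}{\sigma(x)\sigma(x')}\Bigr).
\]
After the substitution, the first term converges in $L_1$ by \eqref{eq:S1}. The integral of the second term tends to zero,
because $k\to(\int K)f$ in $L_1$ and $k/\sigma\to0$ in the measure $f\,dx$. The generalized dominated convergence theorem
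gives $\Var T_G\to\tau_K^2<\infty$. Finally $\tau_K>0$, because $\rho_K$ is continuous and $\rho_K(0)=1$.
\end{proof}

\subsection{The sliced Wasserstein distance}

Let $\pi$ be any probability measure on the unit sphere of $\R^d$. For a law $P$ on $\R^d$ let $P_\vartheta$ be its image
under $x\mapsto x\cdot\vartheta$, and put $\mathrm{SW}(P,P')=\int d_W(P_\vartheta,P'_\vartheta)\,d\pi(\vartheta)$. This is
the $L_1(d\pi\,dt)$ distance between the distribution functions of the projections. Let $\hat P_N$ be the empirical law of
$N$ independent copies of $X\sim P$, and let $P'$ have a finite first moment. Then
$T=\sqrt N(\mathrm{SW}(\hat P_N,P')-\E\,\mathrm{SW}(\hat P_N,P'))$ has the form of Definition~\ref{def:T}, with
$\xi(\vartheta,t)=\one\{X\cdot\vartheta\le t\}-\Pr(X\cdot\vartheta\le t)$.

\begin{corollary}[A dimension-free rate]\label{cor:sw}
If $\E|X\cdot\vartheta|^\alpha\le1$ for some $\alpha>4$ and all unit vectors $\vartheta$, then
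$|\E\psi(T)-\E\psi(T_G)|\le C_\alpha(M_2+M_3)/\sqrt N$, where $C_\alpha$ depends only on $\alpha$.
\end{corollary}

\begin{proof}
We have $\|\xi\|\le\int(|X\cdot\vartheta|+1)\,d\pi$, so $\E Q^\alpha\le4^\alpha$. At each point $|\xi|\le1$ and
$\E|\xi|=2\sigma^2$. Hence $\theta,\eps\le1/(\sigma\sqrt N)$, and H\"older's inequality gives
$\nu\le8\sigma^{2-2/\alpha}$. Thus $\Delta\le16N^{-1/2}\iint\sigma^{1-2/\alpha}\,dt\,d\pi$. Since
$\sigma^2\le\min(1,|t|^{-\alpha})$ and $\alpha>4$, the integral is at most $C_\alpha$. Also $\beta\le64M_3/\sqrt N$.
\end{proof}

For fixed $P=P'$ with only $\E|X|^2<\infty$, Corollary~\ref{cor:limit}(ii) still gives convergence in law. For $d=1$ that
statement is due to del Barrio, Gin\'e and Matr\'an~\cite{dgm}.

\section{Conclusion}

The folded-normal calculus used in~\cite{p4} for one variance at fixed $n$ describes the whole centered law of a general
$L_1$ statistic of i.i.d.\ data. Its validity can be checked one point at a time. It is enough that the squared norm of a
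summand be uniformly integrable and that the weighted Lindeberg integral $\Delta$ tend to zero. The mean must be computed
separately, and it too depends only on one-dimensional marginals. Under these conditions one spectral parameter decides
whether the unshifted norm is asymptotically normal.

Two questions are not settled here. One is the optimal rate for $d_W(T,T_G)$ when $T_G$ is far from normal. The other is
whether, for $b=0$ and under fourth-moment conditions, the parity cancellation of~\cite{p4} improves \eqref{eq:main} to
second order in every dimension.

\end{document}
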